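# Reward-Weighted Regression Converges to the Flattest Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-Weighted Regression (RWR) improves a policy by refitting it to its own actions, weighted by their returns. Its global convergence is known for compact discounted problems with positive rewards and for a class of finite problems, and general convergence rates are known only for finite problems. We strengthen the convergence theorem in two ways. First, we prove it on arbitrary measurable spaces, for non-negative and possibly unbounded rewards, with or without discounting, and from any initial policy. The limit is always the best value attainable with the actions that the initial policy covers. Second, for continuous states and actions with analytic or, more generally, subanalytic data, we prove that $n(V^*-V_n)$ converges at every state, with no assumption on the number or degeneracy of the optimal actions. The limit solves a second Bellman equation, whose cost measures how sharply the action-value function peaks. The policies concentrate on the minimizers of this equation. For infinitely differentiable data, even the order $1/n$ can fail.

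## 1 Introduction

Reinforcement learning studies agents that improve their behavior from rewards. Reward-Weighted Regression (Dayan and Hinton 1997; Peters and Schaal 2007) reduces this task to a sequence of weighted maximum-likelihood fits. It never maximizes over actions, which makes it attractive for continuous control. Under the name *success conditioning*, the same update describes the fine-tuning of generative models on their own successful outputs (Russo 2026).

Štrupl et al. (2022) proved that RWR without function approximation converges to a global optimum. They assume compact spaces, discounting, a continuous and strictly positive reward, transitions continuous in total variation, and a positive initial density that is continuous in the action. Brun and Sun (2026) treated finite problems in which every policy's Bellman equation has a unique solution, and gave iteration bounds in the discounted case.

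Three questions remain. Which of these hypotheses are needed? How fast is the convergence when actions are continuous? Which optimal actions does RWR choose when there are several? On the second question, Štrupl et al. compute one example and leave the general case open. Their notion of convergence sets the third aside, since it collapses all optimal actions to one point.

We show that non-negative rewards and finite values suffice for convergence (Theorem 2). For a class of problems that includes analytic control systems with truncated Gaussian noise, we then prove (Theorem 3) that

$$
n\big(V^*(s)-V_n(s)\big)\to C(s),\qquad
C(s)=\min_{a\text{ optimal at }s}\Big\{\lambda(s,a)V^*(s)+\gamma\int C(s')P(ds'|s,a)\Big\}.
$$

Here $\lambda(s,a)$ is the volume exponent of the near-optimal actions around $a$. It equals $d/2$ at a nondegenerate interior maximum in dimension $d$, and flatter maxima have smaller exponents. RWR asymptotically uses only the actions that attain this minimum.

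Section 2 fixes notation and Section 3 defines the update; Section 4 proves monotonic improvement without discounting; **Section 5 proves the general convergence theorem, the exact rate and the selection rule**; Section 6 works through examples; Section 7 reviews related work; and Section 8 concludes.

## 2 Background

A Markov Decision Process (MDP) consists of measurable spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P(ds'|s,a)$, a measurable reward $R:\mathcal S\times\mathcal A\to[0,\infty)$, and a discount factor $\gamma\in(0,1]$. A *policy* is a probability kernel $\pi(da|s)$. A *strategy* is a sequence of kernels $\sigma_t(da|s_0,a_0,\dots,s_t)$. We write

$$Pf(s,a)=\int f(s')P(ds'|s,a),\qquad P_\pi f(s)=\int Pf(s,a)\,\pi(da|s),$$

and $\|\cdot\|$ for the supremum norm. With $R_t=R(s_t,a_t)$, the value of a strategy is $V^\sigma(s)=\mathbb E_s^\sigma\sum_{t\ge0}\gamma^tR_t$, and $V^*=\sup_\sigma V^\sigma$. For a policy, $Q^\pi=R+\gamma PV^\pi$ and $V^\pi(s)=\int Q^\pi(s,a)\pi(da|s)$.

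Fix an initial policy $\pi_0$. A strategy is *covered* if $\sigma_t(\cdot|s_0,a_0,\dots,s_t)\ll\pi_0(\cdot|s_t)$ for every history. Define

$$V^\dagger(s)=\sup\{V^\sigma(s):\sigma\text{ covered}\}.$$

No method that only reweights the actions of $\pi_0$ can exceed $V^\dagger$.

Our rate theorem uses *subanalytic* sets and functions, always meant in the global sense: those definable in the real field with restricted analytic functions. We need the following standard facts (van den Dries and Miller 1996).

- The class contains all semialgebraic functions. It contains the restriction to a compact subanalytic set of any function analytic near that set.
- It is closed under arithmetic, composition, and finite-valued suprema and infima over subanalytic families.
- A continuous subanalytic function on a compact set is Hölder continuous.
- A positive nondecreasing subanalytic function of $\rho\in(0,1]$ is bounded below by a positive multiple of a power of $\rho$.

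## 3 Reward-Weighted Regression

Given $\pi$, RWR maximizes $\mathbb E_{a\sim\pi(\cdot|s)}[Q^\pi(s,a)\log\pi'(a|s)]$ over $\pi'$. Without function approximation the solution is $\pi'=Q^\pi\pi/V^\pi$ (Štrupl et al. 2022). At a state of value zero the objective vanishes, and we leave the policy unchanged. Thus, whenever $V^\pi$ is finite, we set

$$
(B\pi)(da|s)=w^\pi(s,a)\,\pi(da|s),\qquad
w^\pi(s,a)=\begin{cases}Q^\pi(s,a)/V^\pi(s)&\text{if }V^\pi(s)>0,\ Q^\pi(s,a)<\infty,\\1&\text{otherwise.}\end{cases}
$$

This is a policy because $Q^\pi(s,\cdot)$ is finite $\pi(\cdot|s)$-almost everywhere.

Let $\pi_{n+1}=B\pi_n$, and write $V_n,Q_n,w_n$ for the functions attached to $\pi_n$. Throughout, we assume that each $V_n$ is finite, so that the iteration is defined. This is automatic if $V^\dagger$ is finite. By induction,

$$\pi_n(da|s)=\prod_{k<n}w_k(s,a)\ \pi_0(da|s).\tag{1}$$

## 4 Monotonic Improvement Theorem

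The usual proof of improvement starts from $\int Q^\pi\,d\pi'\ge V^\pi$. For $\gamma=1$ this does not imply $V^{\pi'}\ge V^\pi$, because $\pi'$ may postpone its reward forever. We compare whole trajectories instead.

**Theorem 1.** *If $V^\pi$ is finite, then $V^{B\pi}\ge V^\pi$, and the two functions vanish at the same states.*

*Proof.* Write $V,Q,w$ for $V^\pi,Q^\pi,w^\pi$. Let $\bar w=1/w$ where $w>0$, and $\bar w=0$ elsewhere. Put $W_t=\prod_{u\le t}w(s_u,a_u)$ and $\bar W_t=\prod_{u\le t}\bar w(s_u,a_u)$. A change of measure gives

$$V^{B\pi}(s)=\mathbb E_s^\pi\sum_t\gamma^tR_tW_t .$$

In particular, $V(s)=0$ implies $V^{B\pi}(s)=0$.

We have $\int\bar wQ\,d\pi\le V$. Indeed, if $V(s)>0$ the integrand equals $V(s)\mathbf 1\{Q>0\}$ almost everywhere, and if $V(s)=0$ the integral is zero. The functions $U_T(s)=\mathbb E_s^\pi\sum_{t<T}\gamma^tR_t\bar W_t$ satisfy

$$U_0=0,\qquad U_{T+1}=\int\bar w\,(R+\gamma PU_T)\,d\pi .$$

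Hence $U_T\le V$ for all $T$, by induction.

If $w(s_u,a_u)=0$ then $Q(s_u,a_u)=0$, and almost surely $R_t=0$ for all $t\ge u$. So $R_t=R_t(W_t\bar W_t)^{1/2}$ almost surely. The Cauchy–Schwarz inequality gives

$$V(s)^2\le\Big(\mathbb E_s^\pi\sum_t\gamma^tR_tW_t\Big)\Big(\mathbb E_s^\pi\sum_t\gamma^tR_t\bar W_t\Big)\le V^{B\pi}(s)\,V(s).$$

Dividing by $V(s)$ where it is positive completes the proof. ∎

## 5 Convergence Results

### 5.1 Convergence without regularity

**Theorem 2.** *For every MDP of Section 2 and every $\pi_0$ for which the iteration is defined,*

$$V_n\nearrow V^\dagger,\qquad Q_n\nearrow Q^\dagger:=R+\gamma PV^\dagger$$

*pointwise. Thus RWR converges to the optimal value if and only if $V^\dagger=V^*$. Moreover, if $0<V^\dagger(s)<\infty$ and $0<\epsilon<1$, then*

$$\pi_n\big(\{a:Q^\dagger(s,a)\le(1-\epsilon)V^\dagger(s)\}\,\big|\,s\big)\le(1-\epsilon+o(1))^n.\tag{2}$$

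*Proof.* By Theorem 1 and monotone convergence, $V_n\nearrow V_\infty$ and $Q_n\nearrow Q_\infty=R+\gamma PV_\infty$. All $V_n$ have the same zero set, so all $Q_n$ and $Q_\infty$ have the same zero set. Each $\pi_n$ is covered, so $V_\infty\le V^\dagger$.

We claim that $G_s=\{a:Q_\infty(s,a)>V_\infty(s)\}$ is $\pi_0(\cdot|s)$-null for every $s$. If $V_0(s)=0$, then $Q_0(s,\cdot)$ vanishes almost everywhere, and so does $Q_\infty(s,\cdot)$.

Suppose $V_0(s)>0$. Every $w_k$ is positive on $G_s$, so $\pi_k(\cdot|s)$ and $\pi_0(\cdot|s)$ are equivalent there. Consequently every $Q_k(s,\cdot)$ is finite $\pi_0$-almost everywhere on $G_s$. At such actions $w_k\to Q_\infty/V_\infty>1$, and the product in (1) tends to infinity. This product integrates to one, so Fatou's lemma proves the claim.

A covered strategy $\sigma$ therefore almost surely chooses actions with $R+\gamma PV_\infty\le V_\infty$. Iterating this inequality gives $\mathbb E_s^\sigma\sum_{t<T}\gamma^tR_t\le V_\infty(s)$ for all $T$. Hence $V^\dagger\le V_\infty$.

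On the set in (2) we have $w_k\le(1-\epsilon)V^\dagger(s)/V_k(s)$, and this bound tends to $1-\epsilon$. Now (2) follows from (1). ∎

**Corollary 1.** *Let $\mathcal S,\mathcal A$ be separable metric spaces with their Borel σ-algebras, and let every $\pi_0(\cdot|s)$ give positive mass to every nonempty open set. Then $V_n\nearrow V^*$ under either of the following conditions:*

1. *$R(s,\cdot)$ is lower semicontinuous and $P(E|s,\cdot)$ is continuous, for all $s$ and all Borel $E$.*
2. *$R$ is lower semicontinuous and $P$ is weakly continuous on $\mathcal S\times\mathcal A$.*

*Proof.* In case 1, $Q_\infty(s,\cdot)$ is lower semicontinuous. Then $G_s$ is open and null, hence empty, and the preceding argument applies to every strategy.

In case 2, let $U_0=0$ and $U_{k+1}=\sup_a(R+\gamma PU_k)$. The functions $U_k$ and $R+\gamma PU_k$ are lower semicontinuous, and $U_k$ bounds the $k$-step return of every strategy. If $U_k\le V_\infty$, then $\{a:(R+\gamma PU_k)(s,a)>V_\infty(s)\}$ is an open subset of $G_s$, hence empty. So $U_{k+1}\le V_\infty$. By induction, $V^*\le V_\infty$. ∎

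Case 1 and (2) contain the convergence theorem of Štrupl et al. Case 2 also covers continuous deterministic dynamics, which continuity in total variation generally excludes.

### 5.2 Flatness of an optimal action

For the rest of Section 5 we work in the following compact setting.

**Definition 1.** An MDP with an initial policy is *tame* if:

1. $\mathcal S\subset\mathbb R^m$ and $\mathcal A\subset\mathbb R^d$ are compact and subanalytic, $\mathcal A$ is the closure of its interior, $\gamma<1$, and $R$ is continuous and positive.
2. $\pi_0$ has a Lebesgue density that is positive and continuous on $\mathcal S\times\mathcal A$.
3. $P$ has a bounded density $p(s'|s,a)$ with respect to $\mu_S$, which is either Lebesgue measure on $\mathcal S$ or counting measure on a finite $\mathcal S$. In total variation, $P$ is continuous in $(s,a)$ and Hölder in $a$, uniformly in $s$.
4. $Q^*=R+\gamma PV^*$ is subanalytic.

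Conditions 3 and 4 can be checked from the data. They hold if $R$ is subanalytic and one of the following is true.

- $p$ is analytic near $\mathcal S\times\mathcal S\times\mathcal A$. Then $Pf$ is analytic near $\mathcal S\times\mathcal A$ for every bounded measurable $f$. Analytic dynamics with Gaussian noise conditioned on $\mathcal S$ are an example.
- $p(s'|s,a)=\sum_{i=1}^kf_i(s,a)g_i(s')$, with $f_i$ continuous and subanalytic and $g_i$ bounded and measurable. Then $Pf$ is a linear combination of the $f_i$. This includes finite state spaces with continuous subanalytic transition probabilities.

Discrete components of states or actions can be accommodated by replacing each discrete value with a unit interval.

By discounted dynamic programming, $Q^*$ is continuous and $V^*=\max_aQ^*$. Define

$$\ell(s,a)=\log\frac{V^*(s)}{Q^*(s,a)},\qquad M(s)=\{a:\ell(s,a)=0\}.$$

The logarithm is used only on a compact subinterval of $(0,\infty)$, so $\ell$ is continuous and subanalytic. Below, $K$ denotes a positive constant that does not depend on $n,s,a$ and may change from line to line.

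**Definition 2.** The *flatness exponent* of $a\in M(s)$ is

$$\lambda(s,a)=\lim_{\rho\downarrow0}\ \lim_{\epsilon\downarrow0}\ \frac{\log\operatorname{vol}\{b\in\mathcal A:|b-a|<\rho,\ \ell(s,b)\le\epsilon\}}{\log\epsilon}.$$

This is the local learning coefficient of singular learning theory (Watanabe 2009; Lau et al. 2023), applied to $\ell(s,\cdot)$. The next lemma collects its basic properties. They are of a standard kind, and we prove them in Appendix B.

**Lemma 5.1.** *The following statements hold.*

1. *The limits in Definition 2 exist, and $\lambda(s,\cdot)$ is lower semicontinuous on $M(s)$. It is positive if $M(s)$ is Lebesgue-null.*
2. *There is $D<\infty$ such that $0\le\lambda\le D$ and $\operatorname{vol}\{a:\ell(s,a)\le\epsilon\}\ge\epsilon^D/K$ for all $s$ and all $\epsilon\in(0,1]$.*
3. *Fix $s$, a continuous $\varphi:\mathcal A\to\mathbb R$ and a closed $F\subset\mathcal A$. As $t\to\infty$,*
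$$\int_Fe^{-t\ell(s,a)}t^{-\varphi(a)}\,da\le t^{-\min_{F\cap M(s)}(\lambda+\varphi)+o(1)},$$
*with equality for $F=\mathcal A$. If $F\cap M(s)=\emptyset$, the integral is exponentially small.*

### 5.3 Main results

The proof of the exact rate has four steps.

1. Lemma 5.2 writes $\pi_n$ as a Gibbs density for $n\ell$, tilted by the errors accumulated at successor states. The tilt has size $\log n$, so it cannot be neglected.
2. Lemma 5.3 identifies the leading term of the accumulated error through a Bellman equation.
3. Lemma 5.4 passes from the accumulated error to a single iterate. It also gives an integrable bound over states, which is needed because the convergence is not uniform.
4. Theorem 3 propagates these one-step estimates through the MDP.

Define

$$\delta_k=\log\frac{V^*}{V_k},\qquad L_n=\sum_{k<n}\delta_k,\qquad \tilde Pf=\frac{\gamma P(V^*f)}{Q^*}.$$

The kernel $\tilde P$ has mass $1-R/Q^*\le\kappa$ for some $\kappa<1$. For bounded measurable $f$, the function $\tilde Pf$ is continuous. By Definition 1 and the Hölder continuity of $Q^*$, there is $\theta>0$ such that

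$$|\tilde Pf(s,a)-\tilde Pf(s,b)|\le K\|f\|\,|a-b|^\theta,\qquad\|\tilde Pf\|\le K\|f\|_{L^1(\mu_S)}.\tag{3}$$

**Lemma 5.2.** *There is a uniformly bounded, equicontinuous sequence $h_n$ on $\mathcal S\times\mathcal A$ such that*

$$\pi_n(a|s)=\exp\big(L_n(s)-n\ell(s,a)-\tilde PL_n(s,a)+h_n(s,a)\big).\tag{4}$$

*For $n\ge2$ we have $\|L_n\|\le K\log n$ and $\|V^*-V_n\|\le K(\log n)/n$. There is also a constant $K_1$ such that, for all $s$ and $n\ge2$,*

$$\pi_n\big(\{a:n\ell(s,a)>K_1\log n\}\,\big|\,s\big)\le n^{-2}.\tag{5}$$

*Proof.* Each $\delta_k$ is bounded, since $V_k\ge\min R$. We have

$$Q_k/Q^*=(1-\tilde P1)+\tilde Pe^{-\delta_k}.$$

This is $\mathbb Ee^{-X}$ for a random variable $X\in[0,\|\delta_k\|]$ with mean $\tilde P\delta_k$. By Jensen's inequality and Hoeffding's lemma, the continuous function $\zeta_k=\log(Q_k/Q^*)+\tilde P\delta_k$ satisfies

$$0\le\zeta_k\le\|\delta_k\|^2/8.$$

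Since $\log w_k=\delta_k-\ell-\tilde P\delta_k+\zeta_k$, equation (1) gives (4) with $h_n=\log\pi_0+\sum_{k<n}\zeta_k$.

Integrate (4) over $\{a:\ell(s,a)\le1/n\}$, using $\zeta_k\ge0$ and Lemma 5.1(2). This gives

$$1\ge K^{-1}n^{-D}\exp\big(L_n(s)-\kappa\|L_n\|\big).$$

Taking the supremum over $s$ yields $\|L_n\|\le K\log n$.

By Theorem 1, $\delta_k$ is nonincreasing in $k$. Hence $\|\delta_n\|\le\|L_n\|/n\le K(\log n)/n$, which also bounds $\|V^*-V_n\|$. It follows that $\sum_k\|\zeta_k\|<\infty$. So $h_n$ converges uniformly, and is bounded and equicontinuous.

Finally, (4) now gives $\pi_n(a|s)\le n^Ke^{-n\ell(s,a)}$, which implies (5). ∎

**Lemma 5.3.** *The sequence $L_n/\log n$ converges pointwise to the unique bounded measurable solution $c$ of*

$$c=Hc,\qquad Hf(s):=\min_{a\in M(s)}\{\lambda(s,a)+\tilde Pf(s,a)\}.$$

*Put $\varphi=\tilde Pc$. For each $s$, uniformly in $a$,*

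$$\pi_n(a|s)=n^{c(s)-\varphi(s,a)+o(1)}e^{-n\ell(s,a)}.\tag{6}$$

*Proof.* Let $\overline c$ and $\underline c$ be the pointwise upper and lower limits of $L_n/\log n$. Both are bounded and measurable. Let $f_N=\sup_{n\ge N}L_n/\log n$. For $n\ge N$, integrating (4) gives

$$e^{-L_n(s)}\ge K^{-1}\int e^{-n\ell(s,a)}\,n^{-\tilde Pf_N(s,a)}\,da.$$

By Lemma 5.1(3), $\overline c\le Hf_N$. As $N\to\infty$, (3) and dominated convergence give $\tilde Pf_N\to\tilde P\overline c$ uniformly. Thus $\overline c\le H\overline c$. The same argument with infima gives $\underline c\ge H\underline c$.

Since $\|Hf-Hg\|\le\kappa\|f-g\|$, we obtain $0\le\overline c-\underline c\le\kappa\|\overline c-\underline c\|$. So the two limits agree and solve $c=Hc$. The contraction property also gives uniqueness. Finally, $\tilde PL_n/\log n\to\varphi$ uniformly by (3), and (6) follows from (4). ∎

Lemma 5.3 and monotonicity do not by themselves imply that $n\delta_n$ converges, or even stays bounded. The next lemma closes this gap.

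**Lemma 5.4.** *Let $E_n(s)=n\int\ell(s,a)\pi_n(a|s)\,da$.*

1. *There is a $\mu_S$-integrable function $G$ with $E_n\le G$ for all $n\ge2$.*
2. *For every $s$, $\ E_n(s)+\int\varphi(s,a)\pi_n(a|s)\,da\to c(s)$.*

*Proof.* **Charts.** Translate $\mathcal A$ so that all its coordinates are at least 1. Apply the rectilinearization theorem (Theorem B.1) to $\mathcal S\times\mathcal A$ and the functions $\ell,a_1,\dots,a_d$. It gives finitely many charts which, for each $s$, partition $\mathcal A$ up to a null set. A chart has coordinates $(y,z)\in Y_s\times(0,1)^{d-l}$, in which

$$\ell=\alpha(s,y)\,u\prod_jz_j^{r_j},\qquad da=\beta(s,y)\,u'\prod_jz_j^{q_j-1}\,dy\,dz.\tag{7}$$

The functions $u,u'$ lie between positive constants and are Lipschitz in $z$, uniformly in $(s,y)$. Since $\mathcal A$ has finite volume, every $q_j>0$.

Each $a_i$ has a representation of the same monomial form, and is bounded above and away from zero. Its $z$-exponents must therefore vanish, and its coefficient must be bounded. Hence the action $a$ is a Lipschitz function of $z$, uniformly in $(s,y)$.

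At a given $s$, a chart is of one of two types. In a *zero chart*, $\alpha(s,\cdot)\equiv0$. Otherwise $\inf_y\alpha(s,y)>0$, and all $r_j\ge0$ because $\ell$ is bounded. Let $\alpha_0(s)$ be the minimum of 1 and these positive infima. It is a positive subanalytic function, so $\log(1/\alpha_0)$ is $\mu_S$-integrable by Lemma B.2.

**Localization.** Fix $\tau>0$ with $\tau\sum_j|r_j|\le1/4$ in every chart. Let $n\ge\alpha_0(s)^{-2}$ and take any $\rho\in[n^{-\tau},n^{-\tau/2}]$. In each nonzero chart, for each $j$ with $r_j>0$, define the *strip*

$$\Omega_j=\{z_j\le\rho,\ \text{ and } z_i>\rho\text{ for all }i<j\text{ with }r_i>0\}.$$

The strips are disjoint. At a point of a nonzero chart outside all strips,

$$\ell\ge K^{-1}\alpha_0(s)\,n^{-1/4}\ge K^{-1}n^{-3/4}.$$

By (5), there is $n_0$ independent of $s$ such that, if also $n\ge n_0$, these points have probability at most $n^{-2}$. They then contribute at most $K/n$ to $E_n(s)$. Zero charts contribute nothing.

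Define $\Lambda=q_j/r_j$ on each strip $\Omega_j$, and $\Lambda=0$ elsewhere.

**Conditioning in a strip.** Condition $\pi_n(\cdot|s)$ on a strip $\Omega_j$ and on all coordinates except $z_j\in(0,\rho]$. As $z_j$ varies, the action moves by at most $Kn^{-\tau/2}$. By (3) and Lemma 5.2, $\tilde PL_n-h_n$ then varies by $o(1)$. The functions $u,u'$ vary by a factor $1+o(1)$. These estimates are uniform in $s$, $\rho$ and the frozen coordinates.

Consequently there is a sequence $\epsilon=\epsilon_n\to0$, independent of all these choices, with the following property. For a suitable positive multiple $x$ of $z_j^{r_j}$, we have

$$(1-\epsilon)x\le n\ell\le(1+\epsilon)x.$$

Moreover, by (4) and (7), the conditional density of $x$ on its range $(0,X]$ is proportional to a function $f$ with

$$e^{-\epsilon}x^{\Lambda-1}e^{-(1+\epsilon)x}\le f(x)\le e^{\epsilon}x^{\Lambda-1}e^{-(1-\epsilon)x}.\tag{8}$$

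The endpoint $X$ depends on the frozen coordinates. Increase $n_0$ so that $\epsilon\le1/2$.

Write $\Gamma_\Lambda(T)=\int_0^Tx^{\Lambda-1}e^{-x}dx$. Integration by parts gives $\Gamma_{\Lambda+1}\le\Lambda\Gamma_\Lambda$. So for every $X$, the conditional mean of $x$ is at most

$$e^{2\epsilon}\frac{(1+\epsilon)^\Lambda}{(1-\epsilon)^{\Lambda+1}}\cdot\frac{\Gamma_{\Lambda+1}((1-\epsilon)X)}{\Gamma_\Lambda((1+\epsilon)X)}\le\Lambda+K\epsilon.\tag{9}$$

**Proof of part 1.** By (9), $E_n(s)\le K$ whenever $n\ge\max\{n_0,\alpha_0(s)^{-2}\}$. For smaller $n\ge2$, (5) gives

$$E_n(s)\le K\log n\le K\big(1+\log(1/\alpha_0(s))\big).$$

We can therefore take $G=K(1+\log(1/\alpha_0))$.

**The mean of $n\ell$.** Now fix $s$, and write $\mathbb E_n$ for expectation under $\pi_n(\cdot|s)$. As $\rho$ runs over the powers of two in $[n^{-\tau},n^{-\tau/2}]$, the intervals $(\rho/2,\rho]$ are disjoint, and their number is of order $\log n$. An action has at most $d$ coordinates $z_j$. We may thus choose $\rho=\rho_n$ so that

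$$\pi_n\big(\text{some }z_j\in(\rho/2,\rho]\,\big|\,s\big)=O(1/\log n).$$

Fix $X_0>0$. If $X<X_0$, then (8) shows that $z_j>\rho/2$ has conditional probability at least $e^{-1-2X_0}(1-2^{-q_j})$. Hence the probability of lying in a strip with $X<X_0$ tends to zero.

If $X\ge X_0$, the conditional mean of $x$ is at least

$$e^{-2\epsilon}\,\frac{\int_0^{X_0}x^\Lambda e^{-(1+\epsilon)x}dx}{\int_0^\infty x^{\Lambda-1}e^{-(1-\epsilon)x}dx}.$$

This tends to $\Lambda$ as $n\to\infty$ and then $X_0\to\infty$. Together with (9), we obtain

$$E_n(s)=\mathbb E_n\Lambda+o(1).\tag{10}$$

**Identifying $\Lambda$.** We show that $\Lambda+\varphi\to c$ in probability, suppressing the argument $s$. Fix $\eta_0\in(0,1)$ with $\eta_0\le\tau r_j/4$ for all positive exponents $r_j$. Let $\eta=\pm\eta_0$ and $t=n^{1+\eta}/\log n$.

For a strip $\Omega_j$, put $\Omega'=\Omega_j\cap\{n\ell\le K_1\log n\}$. Let $\Phi$ be the injective map on $\Omega'$ that multiplies $z_j$ by $n^{-\eta/r_j}$. The new coordinate is at most $n^{-\tau/4}$, so $\Phi$ stays in the chart and moves actions by $o(1)$. By (7) and the continuity of $\varphi$:

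- $t\,\ell\circ\Phi\le K$ on $\Omega'$;
- the Jacobian of $\Phi$, as a map of actions, is at least $K^{-1}n^{-\eta\Lambda}$;
- $\varphi\circ\Phi=\varphi+o(1)$ uniformly.

Lemmas 5.1(3) and 5.3, followed by a change of variables on $\Phi(\Omega')$, give

$$t^{-c+o(1)}=\int_{\mathcal A}e^{-t\ell}t^{-\varphi}\,da\ \ge\ n^{-\eta\Lambda-o(1)}\int_{\Omega'}t^{-\varphi}\,da.$$

The same inequality holds when $\Omega'$ is a zero chart, since there $\ell=\Lambda=0$. Now $t=n^{1+\eta+o(1)}$, and $\pi_n\le n^{c-\varphi+o(1)}$ by (6). Therefore

$$\int_{\Omega'}n^{-\eta(\Lambda+\varphi-c)}\,\pi_n(a|s)\,da\le n^{o(1)}.$$

Apply Markov's inequality with both signs of $\eta$. For each $\xi>0$, it gives

$$\pi_n\big(\Omega'\cap\{|\Lambda+\varphi-c|>\xi\}\,\big|\,s\big)\le n^{-\eta_0\xi+o(1)}.$$

The finitely many sets $\Omega'$ have total probability tending to one, and $\Lambda+\varphi$ is bounded. So $\mathbb E_n(\Lambda+\varphi)\to c$. With (10), this proves part 2. ∎

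**Theorem 3.** *For a tame MDP, the equation*

$$C(s)=\min_{a\in M(s)}\big\{\lambda(s,a)V^*(s)+\gamma PC(s,a)\big\}\tag{11}$$

*has a unique bounded measurable solution. Its set of minimizers $M_\flat(s)\subset M(s)$ is nonempty and compact. Neither $C$ nor $M_\flat$ depends on $\pi_0$. Furthermore:*

1. *For every state $s$,*
$$\lim_{n\to\infty}n\big(V^*(s)-V_n(s)\big)=C(s).$$
*The convergence also holds in $L^1(\mu_S)$, and $n(Q^*-Q_n)\to\gamma PC$ uniformly. If $M(s)$ is Lebesgue-null, then $C(s)>0$.*
2. *For every $s$ and every open $U\supset M_\flat(s)$, there is $\eta>0$ with*
$$\pi_n(\mathcal A\setminus U\,|\,s)=O(n^{-\eta}).$$
*In particular, if $M_\flat(s)=\{a\}$, then $\pi_n(\cdot|s)$ converges weakly to the point mass at $a$.*

*Proof.* On $M(s)$ we have $Q^*=V^*$. The substitution $C=V^*c$ therefore turns (11) into $c=Hc$, and Lemma 5.3 gives existence and uniqueness. Lemma 5.1(1), the continuity of $PC$ and $c\ge0$ give the assertions about $M_\flat(s)$ and the positivity of $C(s)$.

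For part 2, let $F=\mathcal A\setminus U$. If $F\cap M(s)$ is nonempty, the minimum of $\lambda+\varphi$ over it is attained and exceeds $c(s)$. In either case, (6) and Lemma 5.1(3) give the claim.

For part 1, let $e_n=V^*-V_n$. Since $V_n=\int Q_n\,d\pi_n$ and $Q^*-Q_n=\gamma Pe_n$,

$$e_n=V^*\int(1-e^{-\ell})\,d\pi_n+\gamma P_{\pi_n}e_n.$$

Thus $v_n=ne_n-C$ satisfies $v_n=g_n+\gamma P_{\pi_n}v_n$, where

$$g_n=V^*\Big(n\int(1-e^{-\ell})\,d\pi_n+\int e^{-\ell}\varphi\,d\pi_n-c\Big).$$

Here we used $\gamma PC=Q^*\varphi=V^*e^{-\ell}\varphi$.

By (5), both $n\int\ell^2d\pi_n$ and $\int\ell\,d\pi_n$ tend to zero uniformly in $s$. Hence

$$g_n=V^*\Big(E_n+\int\varphi\,d\pi_n-c\Big)+o(1)$$

uniformly. By Lemma 5.4 and dominated convergence, $g_n\to0$ pointwise and in $L^1(\mu_S)$.

For each fixed $n$ the function $v_n$ is bounded, so $v_n=\sum_{k\ge0}\gamma^kP_{\pi_n}^kg_n$. The bound on the transition density gives

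$$\|v_n-g_n\|\le\frac{\gamma\,\|p\|}{1-\gamma}\,\|g_n\|_{L^1(\mu_S)}\to0.$$

So $v_n\to0$ pointwise and in $L^1(\mu_S)$. Finally, $n(Q^*-Q_n)-\gamma PC=\gamma Pv_n\to0$ uniformly. ∎

In the terminology of Štrupl et al., part 2 improves weak convergence relative to $M(s)$ to weak convergence relative to the subset $M_\flat(s)$. For regular maxima, the constant has a simple interpretation.

**Corollary 2.** *In a tame MDP, suppose that for every $s$ each maximizer of $Q^*(s,\cdot)$ is interior, and that $Q^*(s,\cdot)$ is $C^2$ near it. Then $C\le d\,\|V^*\|/(2(1-\gamma))$. If the Hessians at all maximizers are also negative definite, then*

$$\lim_{n\to\infty}n\big(V^*(s)-V_n(s)\big)=\frac d2\ \min_{\pi\ \mathrm{optimal}}\ \mathbb E_s^\pi\sum_{t\ge0}(t+1)\gamma^tR_t,$$

*and every policy supported on $M_\flat$ attains the minimum.*

*Proof.* Near a maximizer $a$, the function $\ell(s,b)$ is at most a multiple of $|b-a|^2$. So $\lambda\le d/2$, and (11) gives the first bound.

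In the nondegenerate case $\lambda=d/2$. An optimal policy $\pi$ is supported on $M(s)$ at every $s$. Iterating (11) therefore gives

$$C(s)\le\frac d2\,\mathbb E_s^\pi\sum_t\gamma^tV^*(s_t)=\frac d2\,\mathbb E_s^\pi\sum_t(t+1)\gamma^tR_t,$$

with equality if $\pi$ is supported on $M_\flat$. Such a policy exists: the graph of $M$ is compact and $PC$ is continuous, so a minimizer can be selected measurably (Bertsekas and Shreve 1978, Proposition 7.33). ∎

Thus, when all maxima are nondegenerate, RWR prefers the optimal policies that collect their reward earliest.

## 6 Demonstration of the Rate and the Selection Rule

The continuous example of Štrupl et al. has a single decision, with $Q^*(a)=1+a$ on $[0,1]$. The maximizer $a=1$ has $\lambda=1$, and $V^*=2$. Equation (11) gives $C=2$, the limit they found by explicit integration.

To see selection, take $\mathcal S=\{0,1,2\}$, $\mathcal A=[0,1]\cup[2,3]$ and $\gamma=1/2$.

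- State 1 is absorbing and pays 1 for every action.
- State 2 is absorbing and pays $1-a/4$.
- State 0 pays 1. It leads to state 1 if $a\in[0,1]$, and to state 2 otherwise.

Then $V^*\equiv2$ and $M(0)=\mathcal A$, so convergence relative to $M(0)$ says nothing about the policy at state 0.

The exponents at states 0 and 1 vanish, while $\lambda(2,0)=1$. Equation (11) gives $C(0)=C(1)=0$ and $C(2)=4$. Hence $M_\flat(0)=[0,1]$, and (6) gives $\pi_n([2,3]\,|\,0)=n^{-1+o(1)}$. RWR discards an interval of exactly optimal actions because they lead to a state that requires precise control.

Appendix A shows that smoothness cannot replace subanalyticity in Theorem 3, and that the limit in part 1 need not be uniform in the state.

## 7 Related Work

RWR originates in the expectation-maximization argument of Dayan and Hinton (1997) and the algorithm of Peters and Schaal (2007). Theorem 1 follows the expectation-maximization idea of comparing policies under a reward-weighted trajectory distribution.

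The closest works are Štrupl et al. (2022) and Brun and Sun (2026). Both combine monotonicity with the product formula (1), as we do in Theorem 2. Štrupl et al. discuss zero rewards and undiscounted problems with uniform absorption, but do not treat them fully. Brun and Sun, answering a question of Russo (2026), identify the limit in finite MDPs as the optimum over initially supported actions. Our $V^\dagger$ extends their restricted optimum. Their iteration bound for discounted MDPs depends on the smallest positive initial action probability, so it does not apply to continuous actions. The final comparison in the proof of Theorem 2 is the classical argument of positive dynamic programming (Blackwell 1967).

For a single decision, $\pi_n$ is exactly a Gibbs measure. Its preference for flat maxima and its mean energy $\lambda/n$ are then classical (Hwang 1980; Watanabe 2009). Elliott et al. (2026) apply learning coefficients to a generalized Bayesian posterior over policy parameters. In our setting the Gibbs measures at different states are coupled through all earlier iterates, and this coupling produces (11). Nested optimality equations also arise in sensitive discount optimality (Veinott 1969). Our geometric tool is due to Cluckers and Miller (2013).

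For other policy updates, Hu, Ji, and Telgarsky (2022) study implicit bias among optimal policies, and Li and Wei (2026) study policy convergence. Sethi, Šiška, and Zhang (2024) analyze vanishing entropy regularization with general action spaces. We know of no earlier result giving the exact rate or the selection rule of RWR in sequential problems with continuous actions.

## 8 Conclusion and Future Work

Whenever it is defined, RWR with non-negative rewards converges to the best value that its initial policy covers. On tame problems its error is $C(s)/n+o(1/n)$, and one Bellman equation determines both the constant and the set on which the policies concentrate.

Our results concern exact updates, without sampling or function approximation. Theorem 3 does not describe how mass is distributed within $M_\flat(s)$. It also uses positive rewards, discounting and bounded transition densities. An exact rate for deterministic dynamics on continuous state spaces would need a new argument, because the tilt in (4) need no longer satisfy (3).

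## Appendix A: Counterexamples

Both examples involve a single decision. After it, the process enters and stays in a set of states with a small constant reward, independently of the actions. Given a continuous $\ell\ge0$ with $\min_a\ell=0$, we choose the first reward so that $Q_n=Q^*=e^{-\ell}$. With uniform $\pi_0$, we then have $V^*=1$ and $\pi_n\propto e^{-n\ell}$ at the decision states.

**Smoothness does not give order $1/n$.** Let $\mathcal A=[0,1/4]$, $x_1=1/4$, $x_{k+1}=x_k^2$ and $\epsilon_k=x_{k+1}^k$. Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Set $\ell(0)=0$ and

$$\ell(a)=\epsilon_{k+1}+(\epsilon_k-\epsilon_{k+1})\,\chi(a/x_{k+1})\qquad\text{for }a\in[x_{k+1},x_k].$$

On this interval the $j$th derivative is $O(x_{k+1}^{k-j})$, so $\ell$ is $C^\infty$. Conditions 1–3 of Definition 1 hold.

Take $n=\lfloor\log(1/x_k)/(2\epsilon_k)\rfloor$. On $[2x_{k+1},x_k]$ we have $\ell=\epsilon_k$, so the integral of $e^{-n\ell}$ there is at least $x_k^{3/2}/2$. Its integral over $\{\ell<\epsilon_k\}$ is at most $2x_k^2$. Hence $\pi_n(\ell\ge\epsilon_k)\to1$, and along this subsequence

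$$n(V^*-V_n)\ge\big(\tfrac12-o(1)\big)\log(1/x_k)\to\infty.$$

**The rate is not uniform over states.** Let $\mathcal S=\mathcal A=[0,1]\cup[2,3]$, with every transition uniform on the constant-reward states $[2,3]$. For $s\in[0,1]$, put $\ell(s,a)=a$ if $a\le1$ and $\ell(s,a)=s$ if $a\ge2$. This MDP is tame.

At $s_n=(\log n)/(2n)$, the integral of $e^{-n\ell}$ is at most $1/n$ over $[0,1]$ and equals $n^{-1/2}$ over $[2,3]$. Therefore

$$V^*(s_n)-V_n(s_n)\ge(1-o(1))\frac{\log n}{2n}.$$

So the uniform bound $O((\log n)/n)$ of Lemma 5.2 is sharp, although the error at each fixed state is $O(1/n)$.

## Appendix B: Lemmas

We use the following published theorem.

**Theorem B.1** (Cluckers and Miller 2013, Theorem 1.5). *Let $f_1,\dots,f_N$ be subanalytic functions on a subanalytic subset of $\mathbb R^m\times\mathbb R^d$, with $m\ge0$. The set has a finite partition into subanalytic pieces with the following properties.*

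*Each piece either has all fibers over $\mathbb R^m$ of dimension less than $d$, or is the image of a subanalytic analytic isomorphism*

$$(s,y,z)\mapsto(s,F(s,y,z)),\qquad(y,z)\in Y_s\times(0,1)^{d-l}.$$

*Here $0\le l\le d$, and $Y_s\subset(0,1)^l$ is open, with closure a compact subset of $(0,1]^l$. In these coordinates, each $f_i$ and the Jacobian $\det\partial F/\partial(y,z)$ have the form*

$$h(s)\,y^{r'}z^{r}\,U(\psi(s,y),z).$$

*The function $h$ is subanalytic, $r'$ and $r$ are rational exponent vectors, $\psi$ is bounded, and $U$ is positive and analytic near the closure of the range of $(\psi,z)$.*

That closure is compact. So the last factor lies between two positive constants and has bounded $z$-derivatives, as used in (7). When $m=0$, the factor $y^{r'}$ also lies between two positive constants.

**Lemma B.2.** *If $f:\mathcal S\to(0,\infty)$ is subanalytic, then $\log f$ is $\mu_S$-integrable.*

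*Proof.* This is clear for finite $\mathcal S$. Otherwise apply Theorem B.1, without parameters, to $f$ on $\mathcal S$. In each chart, $|\log f|\le K(1+\sum_j|\log z_j|)$, and the absolute Jacobian is comparable to $\prod_jz_j^{q_j-1}$. Since $\mathcal S$ has finite volume, all $q_j>0$. The integral is therefore finite. ∎

**Proof of Lemma 5.1.** Fix $s$, $a\in M(s)$ and $\rho>0$. Let $N_\rho=\{b\in\mathcal A:|b-a|<\rho\}$, and let $v(\epsilon)$ be the volume of $N_\rho\cap\{\ell(s,\cdot)\le\epsilon\}$. It is positive, because $\ell$ is continuous and $\mathcal A$ is the closure of its interior.

**1.** Apply Theorem B.1, without parameters, to $\ell(s,\cdot)$ on $N_\rho$. A chart on which $\ell\equiv0$ contributes a positive constant to $v(\epsilon)$. In any other chart, $\ell$ is comparable to $z^r$ with all $r_j\ge0$, and the absolute Jacobian is comparable to $\prod_jz_j^{q_j-1}$ with all $q_j>0$.

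If $r=0$, the chart contributes nothing for small $\epsilon$. Otherwise it contributes $\epsilon^{\nu+o(1)}$, where $\nu=\min_{r_j>0}q_j/r_j>0$. For the lower bound, restrict a minimizing coordinate to be at most a small multiple of $\epsilon^{1/r_j}$. For the upper bound, integrate $\mathbf 1\{z^r\le\epsilon\}\le(\epsilon/z^r)^{\nu'}$ with any $\nu'\in(0,\nu)$.

So the inner limit $\lambda_\rho$ in Definition 2 exists, and it is positive if $M(s)$ is null. It is nondecreasing as $\rho\downarrow0$, so the outer limit exists. Every $b\in N_\rho\cap M(s)$ has $\lambda(s,b)\ge\lambda_\rho$, which gives lower semicontinuity.

**2.** For $\rho\le1$, consider the largest radius of an open ball contained in $N_\rho$, and take its infimum over all centers $a\in\mathcal A$. This is a nondecreasing subanalytic function of $\rho$. It is positive, because $\mathcal A$ is covered by finitely many balls of radius $\rho/2$ that meet its interior. Hence $\operatorname{vol}N_\rho\ge\rho^{D'}/K$ for some $D'$, uniformly in $a$.

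For $a\in M(s)$, Hölder continuity gives $\ell(s,b)\le K|b-a|^{\theta'}$ with some $\theta'>0$. Both claims follow with $D=D'/\theta'$.

**3.** For large $t$,

$$e^{-1}v(1/t)\le\int_{N_\rho}e^{-t\ell}\,db\le v\big((\log t)^2/t\big)+\operatorname{vol}(\mathcal A)\,e^{-(\log t)^2}.$$

So this integral is $t^{-\lambda_\rho+o(1)}$.

Given $\xi>0$, choose for each $a\in F\cap M(s)$ a radius $\rho$ such that $\lambda_\rho\ge\lambda(s,a)-\xi$ and $|\varphi-\varphi(a)|\le\xi$ on $N_\rho$. Finitely many of these neighborhoods cover $F\cap M(s)$. On the rest of $F$, the function $\ell$ is bounded away from zero, so the integral there is exponentially small. Summing over the neighborhoods and letting $\xi\downarrow0$ gives the upper bound.

For $F=\mathcal A$, restricting the integral to such a neighborhood of a minimizer of $\lambda+\varphi$, and using $\lambda_\rho\le\lambda$, gives the matching lower bound. ∎
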